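# Universal Contextual Bandits with Memoryless Rewards: A Geometric Mean Criterion and the Failure of All Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which context processes admit a universally consistent bandit learner when the rewards are *memoryless*, that is, when their law may depend arbitrarily on the time, the current context and the action. Blanchard, Hanneke and Jaillet left this question open. We show that (a) no tail condition on the process can answer it, because changing the first context alone can destroy learnability, (b) for processes that interleave many independent stationary streams there is an exact criterion, given by a geometric mean of optimal stopping values, and (c) for contexts that cycle $M$ times and repeat immediately at a fraction $w$ of times known in advance, the threshold for learnability is $\ln(1/w)=o(M)$. Our learner pays for slow exploration with the proceeds of fast exploration. A criterion for arbitrary processes remains open.

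## 1. Introduction

Universal consistency has been studied since the work of Stone (1977). A learner is universally consistent if, in the long run, it does as well as every measurable rule. Hanneke (2021) asked for which processes of inputs, or *contexts*, such a learner exists. In noiseless online learning the answer is a class called $\mathcal C_2$: up to time $T$, the process must visit only $o(T)$ cells of any countable measurable partition (Blanchard, 2022). The same class is the answer for contextual bandits with finitely many actions and time-invariant rewards (Blanchard, Hanneke and Jaillet, 2022).

Blanchard, Hanneke and Jaillet (2023) then allowed the rewards to change. For an *online* adversary, who sees the whole past, they characterized the learnable processes by a condition $\mathcal C_5$. Their weakest adversary is the *memoryless* one, who fixes a reward law for each time, context and action. For this model they proved
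$$\mathcal C_5\subseteq\mathcal C_{\rm memoryless}\subsetneq\mathcal C_2$$
and left the exact characterization open. Their necessary conditions and their sufficient conditions, like the earlier ones, concern limiting frequencies of visits. None of them is affected by changing a single context.

We show that the memoryless problem has no answer of this kind. There are two processes that agree from the second context on, of which exactly one is learnable (Corollary 10). This follows from an exact characterization for a large family of processes, in which both the distribution of new contexts and the stationary law of their repetitions are arbitrary (Theorem 8).

The mechanism is as follows. Finding the best action for an individual context has a price, which is recovered only if the context returns. A consistent learner can borrow just $o(T)$ for this purpose. It can, however, invest in contexts that return quickly and use the proceeds to buy slower ones. Its wealth then grows exponentially, at a rate that depends on the time scale it has reached. This produces a geometric mean over time scales. It also makes advance knowledge of repetitions valuable.

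Several ingredients are known. Admitting a countable class of experts gradually, and handing over control for periods of growing length, are techniques of Poland and Hutter (2005); our periods grow with the wealth. Staking a fraction of past gains in order to protect a baseline is related to Even-Dar et al. (2008), Sani et al. (2014) and the conservative bandits of Wu et al. (2016). From Blanchard, Hanneke and Jaillet (2022, 2023) we take the combination of a dense family of policies with per-context bandit learners, and the hard instances with a safe action, a randomly labelled action and repeated passes.

Section 2 gives the setup, the criterion and the algorithm. Sections 3 and 4 prove that the criterion is sufficient and necessary. Section 5 derives the threshold and the result on the first context, and Section 6 discusses what is left open.

## 2. The Criterion and the Algorithm

Let $\mathcal X$ be a separable metrizable space that carries a non-atomic Borel probability measure, and let the actions be $1,\dots,K$ with $K\ge2$. This is the case left open. The contexts $X_1,X_2,\dots$ form a stochastic process that the learner cannot influence. At time $t$ the learner sees $X_t$, chooses an action $a_t$, possibly at random, and observes a reward $r_t\in[0,1]$. Given the contexts and the past, the law of $r_t$ depends only on $(t,X_t,a_t)$. Its mean is $f_t(X_t,a_t)$. The regret against a measurable policy $\pi$ is
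$$R_T(\pi)=\sum_{t\le T}\big(f_t(X_t,\pi(X_t))-r_t\big).$$
The process is *learnable* if some learner, which may know its law, achieves $\limsup_T R_T(\pi)/T\le0$ almost surely for all memoryless rewards and all $\pi$. Using realized rewards for $\pi$ gives the same notion, by Azuma's inequality.

**Stream processes.** Block $n\ge0$ consists of the times $2^n<t\le2^{n+1}$. It is specified by

- a power of two $L_n\le2^{n/12}$, where $L_n\to\infty$;
- a non-atomic probability measure $\nu_n$ on $\mathcal X$;
- the law of a *pattern*, which is a random equivalence relation on $\{1,2,\dots\}$ whose law is invariant under the shift.

We write $L=L_n$ and $N=2^n/L$. The block interleaves $N$ *streams* over $L$ *rounds*: round $i$ of stream $j$ is time $2^n+(i-1)N+j$. Each stream draws a pattern and gives each equivalence class an independent context from $\nu_n$. In round $i$ it shows the context of the class of $i$. All streams of all blocks are independent.

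It remains to specify $X_1$. In the *announced* version, $X_1$ has a non-atomic law and all patterns are generated as measurable functions of $X_1$. This is possible because a non-atomic probability space supports countably many independent uniform variables. The *unannounced* version is the same process with $X_1$ replaced by a fixed point. There the learner discovers each pattern as it unfolds, by comparing contexts.

**The criterion.** For a set $\Gamma$ of rounds, let $\mathrm{cl}(\Gamma)$ be the number of classes that meet it. A *selection* is a set $\Gamma$ determined by the pattern. In the unannounced version we require that the event $i\in\Gamma$ depend only on the pattern restricted to $\{1,\dots,i\}$. For an integer $k\ge2$, put $s=\lceil L_n/k\rceil$ and
$$v_{n,k}(\tau)=\frac1\tau\,\max_{\Gamma\subseteq(s,s+\tau]}\mathbf E\big[\,|\Gamma|-k\,\mathrm{cl}(\Gamma)\big],\tag{1}$$
where the maximum is over selections. This is the best profit per round in a window of length $\tau$, if a context costs $k$ and each visit pays $1$. The maximum is attained by a selection that ignores the rounds after $s+\tau$. We have $0\le v_{n,k}\le1$ and $v_{n,k}(1)=0$. By stationarity, the same profit is attainable in every later window, and no more is attainable in an earlier one.

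Let $\nu=\sum_n2^{-n-1}\nu_n$. For $\delta,\eta\in(0,1]$ define
$$G_{n,k}(\delta)=\Big(\prod_{\tau=1}^{L_n}\max\{v_{n,k}(\tau),\delta\}\Big)^{1/L_n},\qquad \omega_n(\eta)=\sup_{A:\,\nu(A)\le\eta}\nu_n(A).$$
The criterion is
$$\lim_{\eta\downarrow0}\ \lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \omega_n(\eta)\big(1-G_{n,k}(\delta)\big)=0\quad\text{for all }k\ge2.\tag{2}$$
The limits exist by monotonicity. In words, the geometric mean of the profits must be close to one in those blocks whose contexts concentrate on small sets.

**Parameters.** Assume (2). For each $k\ge4$ choose $\eta_k$ such that the $\limsup$ in (2) is below $1/(2k^5)$ for every $\delta$. Letting $\delta$ decrease slowly, we obtain numbers $\delta_{n,k}\ge1/L_n$, tending to zero as $n\to\infty$, such that for all large $n$
$$\omega_n(\eta_k)\le1/k\quad\text{or}\quad G_{n,k}(\delta_{n,k})\ge\exp(-k^{-4}).\tag{3}$$
Call $k\ge4$ *admissible* for block $n$ if $k^2\le L_n$, $\delta_{n,k}\le1/k$, and the second inequality in (3) holds. Let $k_n$ be the largest admissible value and put $\delta_n=\delta_{n,k_n}$. If no value is admissible, put $\delta_n=0$. Then $\delta_n\to0$, because for each $k'\ge 4$ we have $\delta_n\le\max\{1/k',\max_{4\le k\le k'}\delta_{n,k}\}$.

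Fix a block with an admissible value. Write $k=k_n$, $\delta=\delta_n$, $v=v_{n,k}$ and $\lambda=k^{-1/2}$. Then
$$\sum_{\tau=1}^L\ln\frac1{\max\{v(\tau),\delta\}}\le\frac L{k^4}.\tag{4}$$
Among the terms with $\tau\le L/k^2$, one is at most $2/k^2$. Hence there is $\tau^*\le L/k^2$ with $v(\tau^*)\ge1-1/k$.

For each $\tau$ fix an optimal selection $\Gamma$ in (1), and let $c(\tau)=\mathbf E|\Gamma|/\tau$. Then
$$c(\tau)\ge v(\tau),\qquad\mathbf E\,\mathrm{cl}(\Gamma)\le\tau c(\tau)/k.\tag{5}$$

**Stages.** A *stage* $(i_0,\tau)$ consists of the rounds $i_0+1,\dots,i_0+k\tau$, where $s\le i_0\le L-k\tau$. Figure 1 describes how a stream invests in it.

> Draw an offset $o$ uniformly from $\{0,\dots,\tau-1\}$.
>
> Starting after round $i_0+o$, form $k-1$ consecutive windows of length $\tau$.
>
> In each window apply the shifted optimal selection.
>
> For each window and each selected class, run a fresh copy of Exp3 on its selected rounds.

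*Figure 1. Investing in the stage $(i_0,\tau)$.*

We use the anytime version of Exp3 (Auer et al., 2002). Its expected regret against any fixed action after $m$ steps is at most $2\sqrt{mK\ln K}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

Let $\chi(i)$ be the probability that an investing stream selects round $i$. Because the offset is uniform,
$$\chi(i)\le c(\tau),\qquad\sum_i\chi(i)=(k-1)\tau c(\tau).\tag{6}$$

The master keeps a wealth $W$, measured per stream. Put $W^*=k\tau^*c(\tau^*)/\lambda$ and define the *stake* $e(W)=\lambda\min\{W,W^*\}$. For $W\le W^*$, let $\tau(W)$ be the least $\tau$ with
$$c(\tau)\ge\delta\quad\text{and}\quad k\tau c(\tau)\ge\lambda W.$$
The value $\tau^*$ satisfies both conditions. For $W>W^*$ put $\tau(W)=\tau^*$. Thus $\tau(W)$ is nondecreasing and at most $\tau^*$.

**The master.** The Borel $\sigma$-algebra is countably generated. We can therefore fix policies $\pi_1,\pi_2,\dots$ such that $\inf_l\nu(\pi\ne\pi_l)=0$ for every measurable $\pi$. As a baseline we run Hedge on $\pi_1,\dots,\pi_L$, tuned for $L$ rounds. On every initial segment its regret is at most $\sqrt{L\ln L}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

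Let $\mu_\pi(i)$ be the expected reward of $\pi$ in round $i$. For a given stage, let $y(i)$ be the expected reward of an investing stream in round $i$, counted only if that round is selected. Both quantities are averaged over the $N$ streams.

The master estimates them from a few *testers*, as in Figure 2. The estimate $\hat\mu_{\pi_l}(i)$ is $L^3/N$ times the total reward in round $i$ of the testers of $\pi_l$, clipped to $[0,1]$. The estimate $\hat y(i)$ is formed likewise from those testers of the stage that select round $i$, and is clipped to $[0,\chi(i)]$. If $q_i$ is the distribution of Hedge in round $i$, put $b(i)=\sum_lq_i(l)\mu_{\pi_l}(i)$. The *return* of a stage is
$$g=\frac1{k\tau c(\tau)}\sum_i\big(y(i)-\chi(i)b(i)\big).$$
Substituting the estimates gives $\hat b$ and $\hat g$. By (6), both $g$ and $\hat g$ lie in $[-1,1]$.

> Give each stream a role, independently. Each $\pi_l$ with $l\le L$, and each stage, is tested with probability $L^{-3}$. The other streams are *workers*.
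>
> A tester of $\pi_l$ always plays $\pi_l$. A tester of a stage invests in it and otherwise plays action 1.
>
> After each round $i$, update Hedge with the gains $\hat\mu_{\pi_l}(i)$.
>
> Set $W=\delta L$. After round $s$, repeat while the next stage fits into the block:
> 1. Start a stage with $\tau=\tau(W)$.
> 2. Let each worker invest independently with probability $\varphi=e(W)/(k\tau c(\tau))$.
> 3. At the end of the stage, replace $W$ by $W+e(W)\hat g$.
>
> In every round that it does not select, a worker plays $\pi_l$ with $l$ drawn from $q_i$.

*Figure 2. The master algorithm in one block.*

A block without an admissible value has no stages. In the finitely many blocks with $L=1$ the learner acts arbitrarily. Note that always $0<W\le2L$, since $e(W)\le W/2$ and the stakes sum to at most $L$.

## 3. Analysis of the Algorithm

Fix memoryless rewards and a policy $\pi$. Let
$$\rho(i)=b(i)+\varphi\big(y(i)-\chi(i)b(i)\big)$$
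during a stage, and $\rho(i)=b(i)$ otherwise. Write $V_i^\pi$, $V_i^{\rm base}$ and $V_i^{\rm mean}$ for the sums of $\mu_\pi$, $b$ and $\rho$ over the first $i$ rounds. Let $W_i$ be the wealth after round $i$, and define the potential
$$\Psi(W)=\int_{\delta L}^W\frac{k\,\tau(w)}{e(w)}\,dw .$$
We establish the chain
$$V^\pi\ \lesssim\ V^{\rm base}+\Psi(W)\ \lesssim\ V^{\rm base}+W\ \lesssim\ V^{\rm mean}\ \lesssim\ V^{\rm actual},$$
where $V^{\rm actual}$ is the realized reward per stream and each sign hides a small additive term. We work from right to left.

**Lemma 1** $[V^{\rm mean}\lesssim V^{\rm actual}]$. *Almost surely, the following holds in all but finitely many blocks. Every $\hat\mu_{\pi_l}(i)$ and $\hat y(i)$ is within $L^{-2}$ of its target. The regret against $\pi$ incurred in the block up to any time in round $i$ is at most $N(V_i^\pi-V_i^{\rm mean}+6)$.*

**Proof.** Before clipping, each estimate is an unbiased average of $N$ independent variables in $[0,L^3]$. By Hoeffding's inequality, its error exceeds $L^{-2}$ with probability at most
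$$2\exp(-2NL^{-10})\le2\exp(-2^{n/12}).$$
The same bound applies to the fraction of testers, whose mean is at most $2/L$. It also applies to the average of $f_t(X_t,\pi(X_t))$ over a round.

Now condition on the roles and on all data of the testers. This fixes every $q_i$, the stages and the stakes. Since the rewards are memoryless, the workers are then independent. In any one round, the context of a stream has law $\nu_n$ and is independent of whether the round is selected. So the expected reward of worker $j$ is given by the formula for $\rho(i)$, with the means of stream $j$ in place of the averages. These expressions lie in $[0,1]$, and their average over all $N$ streams is $\rho(i)$. Hoeffding's inequality gives the same probability bound for a deviation of $NL^{-2}$ in the workers' total reward.

There are $O(L^3)$ events per block, so the Borel–Cantelli lemma applies. Outside these events the regret in round $i$ is at most $N(\mu_\pi(i)-\rho(i)+5/L)$. An unfinished round adds at most $N$. $\square$

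In the rest of this section we assume the conclusions of Lemma 1. Every stage that is used has $c(\tau)\ge\delta\ge1/L$, and therefore
$$|\hat g-g|\le2/L.\tag{7}$$

**Lemma 2** $[V^{\rm base}+W\lesssim V^{\rm mean}]$. *For all $i\le L$,*
$$V_i^{\rm mean}\ge V_i^{\rm base}+W_i-\min\{W_i,L/k\}-\delta L-2.$$

**Proof.** A completed stage adds $e(W)g$ to $V^{\rm mean}-V^{\rm base}$ and adds $e(W)\hat g$ to $W$. By (7), the total discrepancy is at most $2$. An unfinished stage loses at most its stake, which is at most $\min\{W_i,k\tau^*\}$. $\square$

The next step is the one where the geometric mean enters.

**Lemma 3** $[\Psi(W)\lesssim W]$. *For $0<W\le2L$ we have $\Psi(W)\le W+4\lambda L$.*

**Proof.** We may assume $W>\delta L$. Above $W^*$ the integrand is $1/c(\tau^*)\le1+2/k$. This part contributes at most $W+4L/k\le W+2\lambda L$.

Suppose $\delta L<W^*$. On $[\delta L,W^*]$ the integrand is $k^{3/2}\tau(w)/w$. Write
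$$\tau(w)=1+\sum_{\tau<\tau^*}\mathbf 1\{\tau(w)>\tau\}.$$
If $\tau(w)>\tau$, then either $c(\tau)<\delta$, or $c(\tau)\ge\delta$ and $w>k^{3/2}\tau c(\tau)$. In both cases
$$w\ge k^{3/2}\tau\max\{v(\tau),\delta\},$$
where the first case uses $w\ge\delta L$ and $L\ge k^2\tau$. Since $W^*\le k^{3/2}\tau^*\le L$, it follows that
$$\int_{\delta L}^{W^*}\frac{\tau(w)}w\,dw\le\ln\frac1\delta+\sum_{\tau<\tau^*}\Big(\ln\frac{\tau^*}\tau+\ln\frac1{\max\{v(\tau),\delta\}}\Big).$$
We have $\sum_{\tau<\tau^*}\ln(\tau^*/\tau)\le\tau^*\le L/k^2$. Moreover $\ln(1/\delta)$ is the first term of (4), because $v(1)=0$. So the right side is at most $L/k^2+2L/k^4$. After multiplication by $k^{3/2}$ this is at most $2\lambda L$. $\square$

**Lemma 4** $[V^\pi\lesssim V^{\rm base}+\Psi(W)]$. *Let $\kappa=1+2\sqrt{K\ln K}$. For all $i\le L$,*
$$V_i^\pi\le V_i^{\rm base}+\Psi(W_i)+(\kappa+3)\lambda L+3.$$

**Proof.** Consider one stage, and let $a$ be the average of $\mu_\pi-b$ over its rounds. Each copy of Exp3 faces a single context, on which $\pi$ plays a fixed action. The rounds assigned to that copy do not depend on the rewards. By the Cauchy–Schwarz inequality and (5), the copies in one stream have total expected regret at most $2\sqrt{K\ln K}\,\lambda k\tau c(\tau)$. Thus
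$$\sum_iy(i)\ge\sum_i\chi(i)\mu_\pi(i)-2\sqrt{K\ln K}\,\lambda k\tau c(\tau).$$
By (6), $\sum_i\chi(i)(\mu_\pi(i)-b(i))\ge(ka-1)\tau c(\tau)$. Together these give $g\ge a-\kappa\lambda$.

Let $W'=W+e(W)\hat g$. The function $e$ is $\lambda$-Lipschitz, so $e(w)/e(W)\in[1-\lambda,1+\lambda]$ between $W$ and $W'$. Also $\tau(\cdot)$ is nondecreasing. Hence $\Psi(W')-\Psi(W)$ is at least $k\tau\hat g/(1+\lambda)$ if $\hat g\ge0$, and at least $k\tau\hat g/(1-\lambda)$ if $\hat g<0$. As $\lambda\le1/2$, both cases and (7) give
$$\Psi(W')-\Psi(W)\ge k\tau(\hat g-2\lambda)\ge k\tau\big(a-(\kappa+2)\lambda-2/L\big).$$
Sum this over the completed stages. At most $s+k\tau^*\le\lambda L+1$ of the first $i$ rounds lie outside them. $\square$

**Theorem 5** [Sufficiency]. *A stream process that satisfies (2), announced or not, is learnable.*

**Proof.** Fix $k'\ge4$ and choose $l$ with $\nu(\pi\ne\pi_l)\le\eta_{k'}$. By (3), every sufficiently late block falls under one of two cases.

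In the first case $\omega_n(\eta_{k'})\le1/k'$, so $V_i^\pi\le V_i^{\pi_l}+L/k'$. Hedge and Lemma 1 give $V_i^{\pi_l}\le V_i^{\rm base}+\sqrt{L\ln L}+2$. Lemma 2 gives $V_i^{\rm base}\le V_i^{\rm mean}+\delta_nL+2$, which also holds if there are no stages.

In the second case $k'$ is admissible, so $k_n\ge k'$. Lemmas 2–4 then give $V_i^\pi-V_i^{\rm mean}\le(\kappa+8)L/\sqrt{k'}+5$.

By Lemma 1, in both cases the regret on any initial part of block $n$ is at most $2^n\big((\kappa+8)/\sqrt{k'}+o(1)\big)$. Summing over blocks yields $\limsup_TR_T(\pi)/T\le2(\kappa+8)/\sqrt{k'}$ almost surely. Now let $k'\to\infty$. $\square$

## 4. Necessity of the Criterion

Suppose that a consistent learner exists although (2) fails for some $k\ge2$. We again write $v=v_{n,k}$ and $s=\lceil L/k\rceil$. There is $\varepsilon>0$ such that, for every integer $p\ge1$, there are $\delta^{(p)}>0$ and an infinite set $\mathcal N_p$ of blocks with
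$$\omega_n(1/p)>\varepsilon,\qquad G_{n,k}(\delta^{(p)})<1-\varepsilon\qquad(n\in\mathcal N_p).$$
Choose a set $\mathcal N$ of blocks that meets every $\mathcal N_p$ infinitely often and whose gaps tend to infinity.

For $n\in\mathcal N$, partition $\mathcal X$ into finitely many cells of $\nu_n$-measure at most $8^{-n}$. With probability at least $1-2^{-n}$, all classes of all streams in block $n$ fall into different cells. Give each cell an independent fair label, and write $\ell_n(x)\in\{0,1\}$ for the label at $x$.

Put $h=1/(16k)$. In block $n\in\mathcal N$, action 1 pays $\frac12$ and action 2 pays $(\frac12+h)\ell_n(X_t)$. All other rewards are zero. For every outcome of the labels, these rewards are memoryless.

Let $\pi$ be a policy, which may depend measurably on the labels. Consistency and dominated convergence give $\mathbf E\max\{R_T(\pi),0\}=o(T)$, where the expectation includes the labels. The blocks of $\mathcal N$ before $n$ have total length $o(2^n)$. Hence, uniformly in $i\le L$,
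$$\mathbf E[\text{regret against }\pi\text{ in the first }i\text{ rounds of block }n]\le o(2^n).\tag{8}$$

Let $\Gamma_j$ be the set of rounds in which the learner plays action 2 in stream $j$, and put
$$C(i)=\frac1N\sum_j\mathbf E\,|\Gamma_j\cap[1,i]|,\qquad P(i)=\frac1N\sum_j\mathbf E\,\mathrm{cl}(\Gamma_j\cap[1,i]).$$
We first show that $C$ cannot grow quickly.

**Lemma 6** [Slow growth]. *There are positive numbers $\delta'_n\to0$, $n\in\mathcal N$, such that $D(i)=C(i)+\delta'_nL$ satisfies*
$$D(i+\tau)\le\tfrac43\big(D(i)+Lv(\tau)\big)\qquad(0\le i\le s,\ 1\le\tau\le L-i).$$

**Proof.** Call the reward minus $\frac12$ the *excess*. It is at most $h$ for action 2 and at most $0$ for the other actions. When action 2 is first played in a cell, the label of that cell is still a fair coin. The expected excess of this step is $h/2-1/4$. The expected number of cells tried in the first $i$ rounds is at least $NP(i)-1$. Therefore
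$$\mathbf E[\text{excess in the first }i\text{ rounds}]\le N\big(hC(i)-P(i)/4\big)+1.\tag{9}$$
Applying (8) to the constant policy 1 gives $kP(i)\le C(i)/4+o(L)$. We may thus choose $\delta'_n\to0$ such that $kP(i)\le D(i)/4$ for all $i\le L$.

Next, the expected profit of $\Gamma_j\cap(i,i+\tau]$ in the sense of (1) is at most $\tau v(\tau)$. In the announced version this holds because the optimal selection is optimal for each pattern. In the unannounced version, condition on the other streams and blocks, the labels, the learner's coins, and the list of contexts that stream $j$ assigns to its classes in order of appearance. All of this is independent of the pattern of stream $j$, and given it, $\Gamma_j$ is a selection. The bound follows since $i\le s$.

Consequently $C(i+\tau)-C(i)\le\tau v(\tau)+kP(i+\tau)\le Lv(\tau)+D(i+\tau)/4$. Rearranging proves the claim. $\square$

On the other hand, $C$ must become large early, because a single policy can contain the labels of infinitely many blocks. We use Rosenthal's lemma (Diestel and Uhl, 1977, Section I.4). It states that for probability measures $\nu_n$, disjoint measurable sets $A_n$ and any $\alpha>0$, there is an infinite index set within which $\nu_n(\bigcup_{n'\ne n}A_{n'})\le\alpha$ for all $n$.

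**Lemma 7** [Early coverage]. *There are an infinite set $\mathcal N'\subseteq\mathcal N$ and numbers $\theta_n\to0$ such that, for $n\in\mathcal N'$,*

1. *$G_{n,k}(\delta'_n)<1-\varepsilon$;*
2. *$i\le(8/\varepsilon)C(i)+\theta_nL$ for all $i\le L$;*
3. *$v(\tau)\ge1-\theta_n$ for $\theta_nL<\tau\le L$.*

**Proof.** Choose increasing $n_p\in\mathcal N\cap\mathcal N_p$ with $\delta'_{n_p}\le\delta^{(p)}$. These blocks satisfy the first claim.

Choose sets $B_p$ with $\nu(B_p)\le1/p$ and $\nu_{n_p}(B_p)>\varepsilon$. Since $\nu_n\le2^{n+1}\nu$, we can pass to a subsequence in which the union of the sets after $B_p$ has $\nu_{n_p}$-measure at most $\varepsilon/2$. Removing these unions leaves disjoint sets $A_n$ with $\nu_n(A_n)\ge\varepsilon/2$. Rosenthal's lemma with $\alpha=\varepsilon h/4$ gives the index set $\mathcal N'$.

Let $\pi$ play $1+\ell_n(x)$ for $x\in A_n$, $n\in\mathcal N'$, and action 1 elsewhere. In block $n\in\mathcal N'$ its expected excess per step is at least
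$$\frac\varepsilon2\cdot\frac h2-\frac12\cdot\frac{\varepsilon h}4=\frac{\varepsilon h}8 .$$
By (8) and (9), $C(i)\ge\varepsilon i/8-o(L)$. This is the second claim.

For the third claim we use different rewards. In block $n\in\mathcal N'$, pay 1 if $X_t\in A_n$ and the action is $1+\ell_n(X_t)$. Pay 0 in all other cases. Then $\pi$ is optimal at every step, and (8) holds again. If the first visit to a cell lies in $A_n$, it costs the learner at least $\frac12$ in expectation. Writing $d=\mathbf E\,\mathrm{cl}([1,L])$, the expected regret in the block is at least $(\varepsilon Nd/2-1)/2$. So $d=o(L)$. Selecting the whole window in (1) gives $v(\tau)\ge1-kd/\tau$ for $\tau\le L$, and it suffices to take $\theta_n\ge\sqrt{kd/L}$. $\square$

**Theorem 8** [Characterization]. *A stream process, announced or not, is learnable with memoryless rewards if and only if it satisfies (2).*

**Proof.** By Theorem 5, it remains to derive a contradiction from Lemmas 6 and 7. Put $\beta=8/\varepsilon$ and fix $0<\gamma\le1/(2\beta k)$. Take $n\in\mathcal N'$ so large that $\delta=\delta'_n\le\gamma$ and $\theta=\theta_n\le\beta\gamma$.

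Let $d_u=2^u\delta$, and let $H$ be the largest $u$ with $d_u\le\gamma$. For $0\le u<H$, let $\tau_u$ be the largest $\tau\le\theta L$ with $v(\tau)\le d_u/2$, or $0$ if there is none. Put $i_u=\tau_0+\dots+\tau_{u-1}$. We claim that
$$D(i_u)\le d_uL\quad\text{and}\quad i_u\le2\beta\gamma L\qquad(0\le u\le H).$$
The second inequality follows from the first by Lemma 7. The first holds for $u=0$. If both hold for some $u<H$, then $i_u\le s$ and $i_{u+1}\le L$. Lemma 6 then gives $D(i_{u+1})\le\frac43\cdot\frac32d_uL=d_{u+1}L$, and this is trivial if $\tau_u=0$. The claim follows.

Fix $\tau\le\theta L$ and write $x_\tau=\max\{v(\tau),\delta\}$. We have $\tau_u\ge\tau$ whenever $d_u\ge2x_\tau$. This happens for at least $\log_2(\gamma/x_\tau)-3$ indices $u<H$. Hence
$$\sum_{\tau\le\theta L}\Big(\log_2\frac\gamma{x_\tau}-3\Big)\le\sum_{u<H}\tau_u=i_H\le2\beta\gamma L .$$
For the remaining $\tau$ we have $x_\tau\ge1-\theta$. Therefore
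$$\log_2\frac1{G_{n,k}(\delta'_n)}\le2\beta\gamma+\theta\Big(3+\log_2\frac1\gamma\Big)+\log_2\frac1{1-\theta}.$$
Let $n\to\infty$ in $\mathcal N'$ and then $\gamma\to0$. We obtain $G_{n,k}(\delta'_n)\to1$, which contradicts the first claim of Lemma 7. $\square$

## 5. Stuttering Processes and the First Context

We now evaluate the criterion for streams that cycle through a list of contexts and occasionally show the same one twice in a row.

Take a non-atomic probability measure on $\mathcal X$ and disjoint sets $I_1,I_2,\dots$ of positive measure. For each *type* $p$ fix a probability $w_p\in(0,\frac12]$ and a power of two $M_p$, with $M_1=1$. Give each block a type $p(n)$ with $M_{p(n)}\le L_n$, so that every type occurs infinitely often.

In a block of type $p$, let $\nu_n$ be the measure conditioned on $I_p$, and put $m=L_n/M_p$. Let $z_i$, $i\in\mathbb Z$, be independent bits with mean $w_p$. The *root* of $i$ is the largest $i'\le i$ with $z_{i'}=0$. Two rounds are equivalent if their roots agree modulo $m$. This pattern is stationary. A stream thus makes $M_p$ passes through $m$ contexts, but in each round it repeats the preceding context with probability $w_p$. We call the result a *stuttering process*.

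**Corollary 9.** *An unannounced stuttering process is never learnable. An announced one is learnable if and only if $\ln(1/w_p)/M_p\to0$.*

**Proof.** In a block of type $p$ we have $\omega_n(\eta)\le\eta/\nu(I_p)$, and $\omega_n(\eta)=1$ if $\nu(I_p)\le\eta$. Note that $\nu(I_p)\to0$.

For the negative statements take $k=2$ and $\tau\le m/2$. A *run* is the set of rounds with a common root. Let $\mathrm{ru}(\Gamma)$ be the number of runs that meet $\Gamma$. Runs whose roots lie in the window belong to different classes. A run entering from the left shares a class with one of them with probability at most $2^{-m/2}$. So $\mathbf E\,\mathrm{cl}(\Gamma)\ge\mathbf E\,\mathrm{ru}(\Gamma)-2^{-m/2}$.

In the unannounced version, consider the first selected round of a run. Given the bits so far, the remaining length of the run, including that round, has mean $1/(1-w_p)\le2$. Hence $\mathbf E|\Gamma|\le2\,\mathbf E\,\mathrm{ru}(\Gamma)$ and $v(\tau)\le2^{1-m/2}$. Along the blocks of type $p$ we have $m\to\infty$, so $\limsup G_{n,2}(\delta)\le\delta^{1/(2M_p)}$. The left side of (2) therefore equals 1.

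In the announced version, $|\Gamma|-\mathrm{ru}(\Gamma)$ is at most the number of rounds in the window with $z_i=1$. Hence $v(\tau)\le w_p+2^{1-m/2}$. The left side of (2) is then at least $\limsup_p\big(1-w_p^{1/(2M_p)}\big)$, and this vanishes only if $\ln(1/w_p)/M_p\to0$.

Conversely, assume this limit, which implies $M_p\to\infty$, and fix $k$. For $\tau\ge2k$, cut the window into at least $\tau/(4k)$ segments of length $2k$ and select those that lie within one run. This gives $v(\tau)\ge w_p^{2k}/4$. Selecting the whole window gives $v(\tau)\ge1-km/\tau$. We use the first bound for $2k\le\tau\le2km$ and the second for larger $\tau$, and obtain
$$\ln\frac1{G_{n,k}(\delta)}\le\frac{2k\ln(1/\delta)}{L_n}+\frac{2k}{M_p}\Big(2k\ln\frac1{w_p}+\ln(4M_p)\Big).$$
The first term vanishes as $n\to\infty$. The second is below any given tolerance for all but finitely many types. For those finitely many types, $\omega_n(\eta)\to0$ uniformly in $n$ as $\eta\to0$. So (2) holds. $\square$

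For example, if $M_p=2^{p-1}$, then the announced process is learnable with $w_p=\exp(-\sqrt{M_p})$ and is not learnable with $w_p=\exp(-M_p)$.

**Corollary 10.** *On every separable metrizable space with a non-atomic probability measure, and for every finite $K\ge2$, there are processes $(X_t)$ and $(X'_t)$ with $X_t=X'_t$ for all $t\ge2$, such that the first is learnable with memoryless rewards and the second is not.*

**Proof.** Take the two versions of the stuttering process with $w_p=\frac12$ and $M_p=2^{p-1}$. $\square$

Thus no condition that is unaffected by changing finitely many contexts can characterize $\mathcal C_{\rm memoryless}$. This excludes each of the conditions of Blanchard, Hanneke and Jaillet (2023), and every refinement of them in terms of limiting frequencies.

## 6. Discussion

We have not characterized memoryless learnability for arbitrary processes. Theorem 8 uses the stream structure in two ways. The many independent streams make it almost free to estimate returns. Stationarity, together with the independence of contexts and patterns, lets each investment be spread evenly over times and contexts, so that memoryless rewards cannot avoid it. Without these assumptions the adversary can aim at particular time scales, and we do not know the right replacement for (1). Any general answer must reduce to (2) on stream processes, and so must take into account what the learner can predict about future repetitions.

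The algorithm is a proof of existence, and we claim no convergence rate for it. It uses the law of the process to choose its selections and its loans. Some such knowledge is unavoidable, since Blanchard, Hanneke and Jaillet (2023) showed that no single learner is consistent on all learnable processes. Finally, the criterion (2) does not involve $K$. We do not know whether the number of actions is also irrelevant for general processes.
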